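\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The de Almeida-Thouless condition for the Ghatak-Sherrington model at all crystal and external fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We identify the de Almeida-Thouless condition for the spin-one Ghatak-Sherrington model, at every temperature, crystal field and external field. A solution of the replica symmetric equations whose value is at least that of the empty configuration gives the true free energy at its self-overlap if and only if its replicon eigenvalue is nonnegative. Without the comparison to the empty configuration this is false. As a consequence, the replica symmetric phase can end only where the replicon eigenvalue vanishes or where two self-overlaps coexist. Away from coexistence, the Thouless-Anderson-Palmer equations hold in the whole phase.
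\end{abstract}

\section{Introduction and main results}

For $\boldsymbol\sigma\in\{0,\pm1\}^N$, consider the Hamiltonian
\[
H_N(\boldsymbol\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+D\sum_{i}\sigma_i^2+h\sum_i\sigma_i ,
\]
with independent standard Gaussian couplings $g_{ij}$, inverse temperature $\beta>0$, crystal field $D\in\R$ and external field $h\in\R$. We write $\la\cdot\ra$ for averages with weight proportional to $\exp H_N$, and $R_{l,l'}=N^{-1}\sum_i\sigma_i^l\sigma_i^{l'}$ for the overlaps of replicas. This is the spin-one model of Ghatak and Sherrington (GS) \cite{GS}. It becomes the Sherrington-Kirkpatrick (SK) model \cite{SK} as $D\to\infty$, and a disordered lattice gas as $h\to\infty$ with $D+h$ fixed. Its distinctive features are predicted at negative $D$: a tricritical point at $\beta=3$, $D=-\frac32-\log4$, $h=0$, first-order transitions, and inverse freezing \cite{GS,CL}.

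The replica symmetric (RS) description of the model involves the functions
\[
Z_b(y)=1+b\cosh y,\qquad \psi_b=\log Z_b,\qquad m_b=\psi_b',\qquad r_b=1-\frac1{Z_b},\qquad v_b=\psi_b''=r_b-m_b^2,
\]
where $b>0$. The last three are the mean, second moment and variance of one spin in the field $y$. Let $X$ be a standard Gaussian variable. We call a pair $0\le q\le p\le 1$ a \emph{solution} if
\begin{equation}\label{eq:sol}
p=\e\, r_b(Y),\quad q=\e\, m_b(Y)^2,\qquad\text{where}\quad Y=h+\beta\sqrt q\,X,\quad b=2e^{D+\beta^2(p-q)/2}.
\end{equation}
This forces $q<p<1$. To a solution we attach the numbers
\[
\RS(p,q)=\e\,\psi_b(Y)-\frac{\beta^2}{4}(p^2-q^2),\qquad \alpha(p,q)=\beta^2\,\e\, v_b(Y)^2 .
\]
The first is the predicted free energy, and $1-\alpha$ is the replicon eigenvalue of the replica Hessian.

For the SK model, de Almeida and Thouless (AT) \cite{AT} predicted that the RS formula is correct exactly when $\alpha\le1$. For the GS model the right condition has been less clear. The system \eqref{eq:sol} can have several solutions, the other eigenvalues of the Hessian can be complex, and their interpretation has been disputed \cite{LA,MS,CYS}. Auffinger and Chen \cite{AC} proved the Thouless-Anderson-Palmer (TAP) equations of \cite{Yokota} for small $\beta$. They pointed to the analogue of the AT line, and to the range of $(\beta,D,h)$ in which these equations hold, as unsettled questions. These two questions are the subject of this paper.

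On the rigorous side, Toninelli \cite{Toninelli} proved that the AT condition is necessary in the SK model. After partial results in \cite{JT,BY}, Lopatto \cite{Lopatto} recently proved that it is sufficient; a quantitative version is in \cite{KN}. The condition is not sufficient for general mixed $p$-spin models \cite{MSch}. For the GS model, the results of \cite{AC,SW,Sheng,CF} require small $\beta$. At all temperatures, Panchenko \cite{Panchenko} proved a Parisi formula for
\[
\cP(u)=\lim_{N\to\infty}\frac1N\,\e\log\sum_{|R_{1,1}-u|\le\varepsilon_N}\exp H_N(\boldsymbol\sigma),\qquad 0\le u\le 1,
\]
where $\varepsilon_N\to0$ slowly enough, and showed that the limiting free energy is $F=\max_u\cP(u)$. He characterized the equality $\cP(p)=\RS(p,q)$ by a continuum of inequalities, which imply $\alpha\le1$. He also found numerically that $\alpha\le 1$ does \emph{not} imply them.

So the SK theorem has no literal extension to the GS model. The obstruction appears when the state $0$ is favored. For $b<1/2$ the function $m_b$ is not concave on $[0,\infty)$, that is, the GHS inequality fails \cite{EMN}, and $v_b$ has two separate peaks. A dilute solution can then break replica symmetry discontinuously while $\alpha<1$. We show that every solution with this behavior has $\RS(p,q)<0$. It therefore loses to the single configuration $\boldsymbol\sigma=0$, and plays no role in equilibrium.

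Our first result is an a priori bound for the system \eqref{eq:sol}, uniform in the parameters.

\begin{proposition}\label{prop:apriori}
Let $(p,q)$ be a solution with $\alpha(p,q)\le1$ and $\RS(p,q)\ge0$. Then
\[
\beta^2(p-q)<
\begin{cases}
45/8&\text{if }\beta^2q\le6,\\
7&\text{if }\beta^2q\le10,\\
22/3&\text{in all cases.}
\end{cases}
\]
\end{proposition}

We call $(p,q)$ an \emph{equilibrium solution} if $F=\cP(p)=\RS(p,q)$, so that it gives both the free energy and an equilibrium value of the self-overlap. Our main result is the following.

\begin{theorem}\label{thm:AT}
Let $\beta>0$ and $D,h\in\R$, and let $(p,q)$ be a solution with $\RS(p,q)\ge0$. Then
\[
\cP(p)=\RS(p,q)\quad\Longleftrightarrow\quad \alpha(p,q)\le1 .
\]
In particular, a solution is an equilibrium solution if and only if $\alpha(p,q)\le1$ and $\RS(p,q)\ge F$.
\end{theorem}

No condition on the other eigenvalues of the Hessian has to be imposed. The hypothesis $\RS(p,q)\ge0$ cannot be removed (Remark \ref{rem:needed}), but it always holds for the solution chosen by the RS variational principle. To state this, for $0\le q\le u$ and $\lambda\in\R$ set
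\[
\cP_1(u,q,\lambda)=\e\,\psi_{b}(h+\beta\sqrt qX)-\lambda u-\frac{\beta^2}{4}(u^2-q^2),\qquad b=2e^{D+\lambda+\beta^2(u-q)/2},
\]
and let $\cP_1(u)=\inf_{q,\lambda}\cP_1(u,q,\lambda)$ and $F_{\RS}=\sup_u\cP_1(u)$. By \cite{Panchenko}, $\cP(u)\le\cP_1(u)$ for all $u$.

\begin{corollary}\label{cor:var}
Let $(p,q)$ be a solution with $\RS(p,q)=F_{\RS}$. If $\alpha(p,q)\le1$, then it is an equilibrium solution and $F=F_{\RS}$. If $\alpha(p,q)>1$ and $p$ is the only maximizer of $\cP_1(\cdot)$, then $F<F_{\RS}$.
\end{corollary}

Let $\mathcal R$ be the RS phase, meaning the set of $(\beta,D,h)$ that admit an equilibrium solution. The next theorem says that $\mathcal R$ is bounded by the AT surface and by first-order transitions in the self-overlap. A discontinuous breaking of replica symmetry at a single self-overlap never preempts them.

\begin{theorem}\label{thm:boundary}
The set $\mathcal R$ is closed in $(0,\infty)\times\R^2$. If $(p,q)$ is an equilibrium solution at a boundary point of $\mathcal R$, then $\alpha(p,q)=1$ or $\cP$ has more than one maximizer.
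\end{theorem}

Finally we return to the TAP equations. The maximizer of $\cP$ is unique exactly when $F$ is differentiable in $D$. For given $(\beta,h)$, this excludes at most countably many $D$.

\begin{theorem}\label{thm:TAP}
Let $(p,q)$ be a solution with $\alpha(p,q)\le1$ and $\RS(p,q)\ge F$, and suppose that $\cP$ has a unique maximizer. Then $\e\la(R_{1,1}-p)^2+(R_{1,2}-q)^2\ra\to0$ and
\[
\e\big[\la\sigma_N\ra-m_b(h+\beta\xi_N)\big]^2+\e\big[\la\sigma_N^2\ra-r_b(h+\beta\xi_N)\big]^2\to0,
\]
where $b$ is as in \eqref{eq:sol} and $\xi_N=N^{-1/2}\sum_{i<N}g_{iN}\la\sigma_i\ra-\beta(p-q)\la\sigma_N\ra$.
\end{theorem}

These hypotheses hold whenever $\alpha(p,q)\le1$, $\RS(p,q)=F_{\RS}$ and $p$ is the only maximizer of $\cP_1(\cdot)$. This sufficient condition involves only one-dimensional Gaussian integrals. We do not obtain a rate in Theorem \ref{thm:TAP}, and we do not treat the spins $\{0,\pm1,\dots,\pm S\}$ with $S\ge2$ that are allowed in \cite{AC}.

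To prove Theorem \ref{thm:AT}, we follow the parameter $\alpha$ along a flow that decreases $b$, and show that it cannot cross $1$. This general strategy is the one of \cite{JT,Lopatto}. While $b\ge1/4$, we adapt Lopatto's dichotomy between weak and strong external fields. For smaller $b$ the parameter can really increase along the flow, and a different mechanism is needed. We use a curvature bound on the law of the effective field to show that a crossing requires $\beta^2(p-q)$ to be large, and Proposition \ref{prop:apriori} rules this out. Section \ref{sec:flow} contains this argument. Section \ref{sec:AT} deduces Theorems \ref{thm:AT} and \ref{thm:boundary}, and Section \ref{sec:TAP} deduces Theorem \ref{thm:TAP}. Proposition \ref{prop:apriori} is proved in Section \ref{sec:apriori}.

\section{Propagation of stability}\label{sec:flow}

Fix a solution $(p,q)$, with $Y$ and $b$ as in \eqref{eq:sol}. By symmetry we may take $h\ge0$. Put
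\[
\chi=p-q=\e\,v_b(Y),\qquad \tau=\beta^2q,\qquad K=\beta^2\chi,
\]
so that $\tau\chi=Kq$. If $\tau=0$, then $m_b(h)=0$ and hence $h=0$.

For $s\ge0$ let $b_s=be^{-s/2}$. With $X'$ an independent copy of $X$, define a probability measure by
\[
\e_s\,G=\e\left[G(Y+\sqrt sX')\,\frac{Z_{b_s}(Y+\sqrt sX')}{Z_b(Y)}\right].
\]
It is the law of the field at time $s$ in the stochastic localization \cite{Eldan} of a single spin. Under $\e_s$, the functions $\psi,m,v,\dots$ always carry the parameter $b_s$. Let $\varphi_s$ be the centered Gaussian density of variance $s$. When $\tau>0$, the measure $\e_s$ has density
\begin{equation}\label{eq:density}
\varrho_s=Z_{b_s}\,g_s,\qquad g_0(y)=\frac{\varphi_\tau(y-h)}{Z_b(y)},\qquad g_s=\varphi_s*g_0 .
\end{equation}
When $\tau=0<s$, the density is $Z_{b_s}g_s$ with $g_s=\varphi_s/Z_b(0)$.

Set $V(s)=\beta^2\e_sv^2$, so that $V(0)=\alpha(p,q)$. The goal of this section is the following statement.

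\begin{proposition}\label{prop:flow}
If $\alpha(p,q)\le1$ and $\RS(p,q)\ge0$, then $V(s)\le1$ for all $s\ge0$.
\end{proposition}

We begin with two computations. Primes denote derivatives in $y$, and
\[
f=(v')^2-2v^3 .
\]

\begin{lemma}\label{lem:der}
We have
\[
\frac d{ds}\e_s\psi=\frac12\e_sm^2,\qquad \frac d{ds}\e_sm^2=\e_sv^2,\qquad \frac d{ds}\e_sv=-\e_sv^2,\qquad \frac d{ds}\e_sv^2=\e_sf .
\]
\end{lemma}

\begin{proof}
The function $Z=Z_{b_s}(y)$ satisfies $\partial_sZ+\frac12Z''=0$. Hence, for a smooth function $G(s,y)$,
\begin{equation}\label{eq:L}
\big(\partial_s+\tfrac12\partial_y^2\big)(ZG)=Z\,LG,\qquad LG:=\partial_sG+\tfrac12G''+mG',
\end{equation}
and $\frac d{ds}\e_sG=\e_sLG$ for each of the four functions in the statement. The identity $\partial_s\psi=-\frac12(v+m^2)$ and its first two derivatives in $y$ give $L\psi=m^2/2$, $Lm=0$ and $Lv=-v^2$. The remaining two formulas follow from $L(G^2)=2G\,LG+(G')^2$.
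\end{proof}

In Lemmas \ref{lem:id} and \ref{lem:sign}, $b$ is an arbitrary positive parameter. We write
\[
x=b\cosh y,\qquad \omega=\frac1{Z_b}=\frac1{1+x},\qquad w=b^2\omega^2,
\qquad
a(b)=\begin{cases}1/(1-b^2),&b\le1/2,\\ 4b/(1+b),&b\ge1/2.\end{cases}
\]
The function $a$ is continuous and increasing.

\begin{lemma}\label{lem:id}
We have $v=\omega(1-\omega)+w=(x+b^2)\omega^2$ and
\begin{equation}\label{eq:id}
v'=m(\omega-2v),\qquad (v')^2=v^2-4v^3+w(3v-\omega),\qquad v''=v-6v^2+3w .
\end{equation}
Moreover $(v')^2\le v^2(a(b)-4v)$. In particular, $v\le a(b)/4$.
\end{lemma}

\begin{proof}
The formula for $v$ follows from $r=1-\omega$ and $m^2=(1-\omega)^2-w$. Since $\omega'=-\omega m$ and $w'=-2wm$, we get $v'=m(\omega-2v)$, and then $v''=v(\omega-2v)-m^2(3\omega-4v)$. Substituting $m^2=1-\omega-v$ and $w=v-\omega+\omega^2$ gives \eqref{eq:id}.

With $t=1/(x+b^2)$, which ranges over $(0,1/(b+b^2)]$, the second identity reads
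\[
(v')^2/v^2+4v=1+b^2\big(2t-(1-b^2)t^2\big).
\]
If $b\le1/2$, the right side is at most $1/(1-b^2)$ for every real $t$. If $b\ge1/2$, it is increasing on the range of $t$. Its maximum is then attained at $y=0$, where it equals $4v(0)=4b/(1+b)$.
\end{proof}

Call $s\ge0$ a \emph{crossing time} if $V(s)=1$ and $\e_sf\ge0$. By Lemma \ref{lem:der}, for every $s$,
\begin{equation}\label{eq:Ks}
\beta^2\e_sv\le K .
\end{equation}

\begin{lemma}\label{lem:CS}
If $s$ is a crossing time, then $K\ge6/a(b_s)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:id} gives $0\le\e_sf\le a(b_s)\e_sv^2-6\e_sv^3$. By the Cauchy-Schwarz inequality,
\[
(\e_sv^2)^2\le\e_sv\;\e_sv^3\le\tfrac16a(b_s)\,\e_sv\;\e_sv^2 .
\]
Now use $V(s)=1$ and \eqref{eq:Ks}.
\end{proof}

The next two lemmas deal with the times at which $b_s\ge1/4$.

\begin{lemma}\label{lem:sign}
Let $b\ge1/4$, and let $g$ be positive, even and nonincreasing on $[0,\infty)$. Then $\int Z_b\,f\,g\,dy<0$.
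\end{lemma}

\begin{proof}
By Lemma \ref{lem:id} and $m^2=(x^2-b^2)\omega^2$,
\[
\frac{(v')^2}{v^3}=\frac{(x^2-b^2)(x+2b^2-1)^2}{(x+b^2)^3},\qquad x\ge b .
\]
If $b\le x\le1-2b^2$, this ratio is at most $(x^2-b^2)/x^3\le2/(3\sqrt3\,b)<2$. For $x>\max(b,1-2b^2)$ it increases from $0$ to $\infty$, because
\[
\frac{2x}{x^2-b^2}+\frac2{x+2b^2-1}>\frac2{x+b^2}+\frac1{x+b^2}.
\]
So there is $y_1>0$ such that $f<0$ for $|y|<y_1$ and $f>0$ for $|y|>y_1$. It follows that $\int Z_bfg\le g(y_1)\int Z_bf$, and it remains to show that $\int Z_bf<0$.

Integrate \eqref{eq:L} over $y$ with $G=v^2$; all terms decay exponentially. This gives $\int Z_bf=-\frac b2J'(b)$, where $J(b)=\int Z_bv^2$. Integration by parts shows that $\int\omega v=\int\omega m^2$, so $\int\omega v=\frac12\int\omega(1-\omega)$. Also $2=\int v=\int\omega+(b^2-1)\int\omega^2$. Since $Z_bv=1+(b^2-1)\omega$, we obtain
\[
J(b)=2+\frac{b^2-1}2\int\omega(1-\omega)\,dy=1+\frac12\int\frac{b^2\,dy}{1+b\cosh y}.
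\]
The last integrand has positive derivative in $b$, so $J'(b)>0$.
\end{proof}

\begin{lemma}\label{lem:large}
There is no crossing time with $b_s\ge1/4$.
\end{lemma}

\begin{proof}
The division into two cases is modeled on \cite[Section 5.3]{Lopatto}. Suppose that $b_s\ge1/4$. Then $\rho:=b/(1+b)\ge1/5$. Put $k=\sqrt\rho$. We have $m_b'=r_b-m_b^2\ge k^2-m_b^2$ and $m_b(0)=0$. Comparison with the corresponding differential equation gives
\begin{equation}\label{eq:comp}
m_b(y)\ge k\tanh(ky)\quad(y\ge0),\qquad\text{and hence}\qquad \zeta(y):=\frac{1+b}{Z_b(y)}\le\sech(ky).
\end{equation}

\emph{Case 1: $h\le k\tau$.} If $\tau>0$, the even part of $g_0$ is proportional to $e^{-y^2/2\tau}\cosh(hy/\tau)/Z_b(y)$. By \eqref{eq:comp}, it is nonincreasing on $[0,\infty)$. Convolution with $\varphi_s$ preserves this property, so the even part of $g_s$ has it too. The same is clearly true if $\tau=0<s$. As $Z_{b_s}f$ is even, Lemma \ref{lem:sign} gives $\e_sf<0$. If $\tau=s=0$, then $\e_sf=-2v_b(0)^3<0$. Thus $s$ is not a crossing time.

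\emph{Case 2: $h>k\tau$.} Here $\tau>0$. We claim that
\begin{equation}\label{eq:strong}
K<\frac9{8\rho}.
\end{equation}
The quantity $6\rho/a(b)$ equals $3/2$ for $b\ge1/2$, and equals $6b(1-b)\ge9/8$ for $1/4\le b\le1/2$. So \eqref{eq:strong} gives $K<6/a(b)\le6/a(b_s)$, and Lemma \ref{lem:CS} finishes the proof.

Put $u=\rho\tau$. Then \eqref{eq:strong} is equivalent to $u\chi<\frac98q$. Let $W$ be Gaussian with mean and variance $u$. Its density is $e^{y-u/2}\varphi_u(y)$, so by symmetrization $\e\sech W=e^{-u/2}$ and $\e\,W\tanh W=\e\,W=u$. The Cauchy-Schwarz inequality then gives $\e\tanh^2W\ge u/(1+u)$. The variable $kY$ has variance $u$ and mean at least $u$, so $|kY|$ is stochastically larger than $|W|$. By \eqref{eq:comp},
\begin{equation}\label{eq:zeta}
\e\,\zeta(Y)\le e^{-u/2}\le\frac1{1+u/2},\qquad \e\,\zeta(Y)^2\le\frac1{1+u}.
\end{equation}
In terms of $\zeta$, Lemma \ref{lem:id} gives
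\[
v_b=(1-\rho)\zeta+(2\rho-1)\zeta^2,\qquad m_b^2=2(1-\rho)(1-\zeta)+(2\rho-1)(1-\zeta^2).
\]
If $\rho\ge1/2$, we compare these term by term using \eqref{eq:zeta}, and get $u\chi\le q$.

If $1/5\le\rho<1/2$, then $uv_b-\frac98m_b^2$ is a concave function of $\zeta$. Let $t=\e\,\zeta(Y)\in(0,1)$ and $\gamma=1-(1-2\rho)t$. By \eqref{eq:zeta}, $u\le2\log(1/t)\le(1-t^2)/t$. Jensen's inequality gives
\[
u\chi-\tfrac98q\le ut(\gamma-\rho)-\tfrac98(1-t)\gamma\le(1-t)\Big[(1+t)(\gamma-\rho)-\tfrac98\gamma\Big].
\]
For fixed $t$ the bracket is affine in $\rho$. At $\rho=1/2$ it equals $(1+t)/2-9/8<0$. At $\rho=1/5$ it equals $-(24t^2-35t+13)/40$, which is negative because $35^2<4\cdot24\cdot13$. This proves \eqref{eq:strong}.
\end{proof}

For small $b_s$, Lemma \ref{lem:CS} gives a lower bound close to $6$, which is not enough. That bound is sharp only when $v$ is essentially constant under $\e_s$. We improve it by using that the density $\varrho_s$ cannot be sharply peaked.

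\begin{lemma}\label{lem:small}
If $s$ is a crossing time with $b_s<1/4$, then $K>45/8$. If also $\tau>0$, then
\begin{equation}\label{eq:crit}
K\ge\frac{75}{16}\cdot\frac{31\tau+12}{19\tau+15}.
\end{equation}
\end{lemma}

\begin{proof}
We have $a(b_s)<16/15$, so the first claim follows from Lemma \ref{lem:CS}. Let $\tau>0$ and $c=4/15$. We first show that
\begin{equation}\label{eq:curv}
(\log\varrho_s)''\ge v_{b_s}-c-\frac1\tau .
\end{equation}
By Lemma \ref{lem:id}, $(\log g_0)''\ge-A$, where $A=1/\tau+a(b)/4$. Thus $g_0(y)=e^{-Ay^2/2}Q(y)$ with $Q$ log-convex. Completing the square,
\[
g_s(y)=\frac1{\sqrt{1+sA}}\exp\Big(-\frac{Ay^2}{2(1+sA)}\Big)\;\e\,Q\Big(\frac y{1+sA}+\sqrt{\frac s{1+sA}}\,X\Big).
\]
The expectation is log-convex in $y$, and $A\mapsto A/(1+sA)$ is subadditive. Therefore
\[
-(\log g_s)''\le\frac A{1+sA}\le\frac1\tau+\frac1{s+4/a(b)}.
\]
The derivative of $t\mapsto4/a(b_t)$ equals $4b_t^2$ when $b_t\le1/2$, and $1/(2b_t)$ otherwise. It is at most $1$, so $s+4/a(b)\ge4/a(b_s)\ge1/c$. Together with \eqref{eq:density}, this proves \eqref{eq:curv}.

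From now on all functions carry the parameter $b_s$. Let $G=v(c-v)$, which is nonnegative by Lemma \ref{lem:id}. Since $\varrho_s''\ge\varrho_s(\log\varrho_s)''$, two integrations by parts give $\e_sG''\ge\e_s(v-c-1/\tau)G$. Adding $\frac72\e_sf\ge0$, we get
\begin{equation}\label{eq:test}
0\le\e_s\Big[G''+(c-v)G+\frac72f\Big]+\frac1\tau\,\e_s(cv-v^2).
\end{equation}
Insert $G''=(c-2v)v''-2(v')^2$ and use \eqref{eq:id}. The terms in $v^3$ cancel:
\[
G''+(c-v)G+\frac72f=(c+c^2)v-\Big(8c+\frac12\Big)v^2+\frac32w(2c-v-\omega).
\]
Now $2c-v-\omega=m^2-\frac7{15}\le\frac8{15}m^2$ and $\omega|m|\le\omega(1-\omega)\le v$. So the last term is at most $\frac45b_s^2v^2\le v^2/20$. Multiply \eqref{eq:test} by $\beta^2$, and use $V(s)=1$ and \eqref{eq:Ks}. The result is
\[
0\le\Big(\frac{76}{225}+\frac4{15\tau}\Big)K-\Big(\frac{31}{12}+\frac1\tau\Big),
\]
which is \eqref{eq:crit}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:flow}]
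Suppose that $V(s_1)>1$, and let $s$ be the last time before $s_1$ at which $V\le1$. Then $V(s)=1$ and $V'(s)\ge0$, so $s$ is a crossing time. By Lemma \ref{lem:large}, $b_s<1/4$. The right side of \eqref{eq:crit} is increasing in $\tau$. It equals $7.19\ldots$ at $\tau=6$ and $7.36\ldots$ at $\tau=10$. Lemma \ref{lem:small} therefore gives $K>45/8$ in all cases, $K>7$ if $\tau\ge6$, and $K>22/3$ if $\tau\ge10$. For every value of $\tau$ this contradicts Proposition \ref{prop:apriori}.
\end{proof}

\section{The AT condition for the Ghatak-Sherrington model}\label{sec:AT}

In this section we prove Theorems \ref{thm:AT} and \ref{thm:boundary}. Gaussian integration by parts gives
\[
\partial_\lambda\cP_1=\e\,r_b-u,\qquad \partial_q\cP_1=\frac{\beta^2}2(q-\e\,m_b^2),\qquad \partial_u\cP_1=\frac{\beta^2}2(\e\,r_b-u)-\lambda .
\]
Thus $(q,\lambda)$ is a critical point of $\cP_1(u,\cdot,\cdot)$ if and only if $(u,q)$ is a solution for the crystal field $D+\lambda$. The RS value of that solution is $\cP_1(u,q,\lambda)+\lambda u$, and replacing $D$ by $D+\lambda$ adds $\lambda u$ to $\cP(u)$.

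The function $\cP$ is jointly continuous in $(u,\beta,D,h)$. Indeed, it is Lipschitz in $(\beta,D,h)$, and with overwhelming probability any change of $\varepsilon N$ spins changes $H_N$ by $O(\sqrt\varepsilon N)$. By Jensen's inequality,
\begin{equation}\label{eq:Fpos}
F\ge\log(1+2e^D\cosh h)>0 .
\end{equation}
We use Panchenko's criterion in the following form.

\begin{theorem}[{\cite[Theorem 3 and (2.9)--(2.10)]{Panchenko}}]\label{thm:Pan}
Let $0<u<1$, and let $(q,\lambda)$ be a critical point of $\cP_1(u,\cdot,\cdot)$. Let $\e_s$ be the measures associated with the solution $(u,q)$ for the crystal field $D+\lambda$. Then $\cP(u)=\cP_1(u,q,\lambda)$ if and only if
\[
\Lambda(t):=\e_{\beta^2(t-q)}\psi-\e_0\psi-\frac{\beta^2}4(t^2-q^2)\le0\qquad\text{for all }t\in[q,u].
\]
For a given $u$, at most one critical point has this property.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{thm:AT}]
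Apply Theorem \ref{thm:Pan} with $u=p$ and $\lambda=0$. By Lemma \ref{lem:der}, with $s=\beta^2(t-q)$,
\[
\Lambda'(t)=\frac{\beta^2}2(\e_sm^2-t),\qquad \Lambda''(t)=\frac{\beta^2}2(V(s)-1).
\]
In particular $\Lambda(q)=\Lambda'(q)=0$. If $\alpha>1$, then $\Lambda>0$ just to the right of $q$, so $\cP(p)\ne\RS(p,q)$. This direction is already in \cite{Panchenko}, and it does not use the sign of $\RS(p,q)$. If $\alpha\le1$, then $\Lambda$ is concave by Proposition \ref{prop:flow}. Hence $\Lambda\le0$ and $\cP(p)=\RS(p,q)$.

For the last assertion, suppose that $\alpha\le1$ and $\RS(p,q)\ge F$. By \eqref{eq:Fpos} the first part applies, and $F\ge\cP(p)=\RS(p,q)\ge F$. The converse follows from the necessity of $\alpha\le1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:var}]
The first claim follows from Theorem \ref{thm:AT} and $F_{\RS}\ge F$. For the second, suppose that $F=F_{\RS}$. Any maximizer of $\cP$ then maximizes $\cP_1(\cdot)$, so it equals $p$. Thus $\cP(p)=\RS(p,q)$, which forces $\alpha\le1$.
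\end{proof}

\begin{remark}\label{rem:needed}
Here is an elementary version of the numerical example in \cite[Section 2.1]{Panchenko}. Take $\beta$ large, $h=q=0$ and $p=1/(2\beta)$, and choose $D$ so that $b=p/(1-p)$. This is a solution with $\alpha=\beta^2p^2=1/4$. Let $I=p\log(2/p)-(1-p)\log(1-p)$. Then $\RS(p,0)=Dp+I+\beta^2p^2/4$. There are $e^{NI+o(N)}$ configurations with self-overlap near $p$, and their energies have variance $N\beta^2p^2/2+o(N)$. The usual bound on a Gaussian maximum gives $\cP(p)\le Dp+I+\beta p\sqrt I$. Since $I\to0$ as $\beta\to\infty$, we have $\cP(p)<\RS(p,0)$ for large $\beta$.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{thm:boundary}]
Solutions lie in a compact set, and the conditions that define an equilibrium solution pass to the limit. So $\mathcal R$ is closed. Now let $(p,q)$ be an equilibrium solution at $(\beta,D,h)$ with $\alpha(p,q)<1$, and suppose that $p$ is the only maximizer of $\cP$. We show that $(\beta,D,h)$ is an interior point of $\mathcal R$.

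Consider $(u,\beta',D',h')$ in a small neighborhood $\mathcal U$ of $(p,\beta,D,h)$. Since $\psi_b\ge\max(0,\log b)$ and $u$ stays away from $0$ and $1$, the function $\cP_1(u,\cdot,\cdot)$ has minimizers, and they lie in a fixed compact set. Every minimizer $(q',\lambda')$ is a critical point, because $\partial_q\cP_1\le0$ at $q'=0$, and $\partial_q\cP_1>0$ at $q'=u$ when $\partial_\lambda\cP_1=0$.

At the center of $\mathcal U$ the only minimizer is $(q,0)$, by Theorem \ref{thm:Pan}. After shrinking $\mathcal U$, all minimizers are therefore as close to $(q,0)$ as we wish. By continuity and \eqref{eq:Fpos}, the corresponding solutions $(u,q')$ for the crystal fields $D'+\lambda'$ have $\alpha<1$ and a positive RS value. Theorem \ref{thm:AT} gives $\cP(u)=\cP_1(u,q',\lambda')$ throughout $\mathcal U$, and Theorem \ref{thm:Pan} shows that the minimizer is unique. By the envelope theorem, $\cP$ is differentiable in $u$ on $\mathcal U$, with derivative $-\lambda'$.

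If $(\beta',D',h')$ is close enough to $(\beta,D,h)$, then any maximizer $u$ of $\cP$ is close to $p$, so $(u,\beta',D',h')\in\mathcal U$. At such a point $\lambda'=0$, and $(u,q')$ is an equilibrium solution.
\end{proof}

\section{TAP equations up to the AT surface}\label{sec:TAP}

Under the hypotheses of Theorem \ref{thm:TAP}, Theorem \ref{thm:AT} gives $F=\cP(p)=\RS(p,q)$. From here the tools are standard: Talagrand's bound for two coupled replicas and the cavity method \cite{Talagrand}. See also \cite{CP,AC} for the passage from concentration of overlaps to TAP statements.

\begin{lemma}\label{lem:conc}
Under the hypotheses of Theorem \ref{thm:TAP}, $\e\la(R_{1,1}-p)^2+(R_{1,2}-q)^2\ra\to0$. This remains true if the system of size $N$ has inverse temperature $\beta_N\to\beta$.
\end{lemma}

\begin{proof}
Replacing $\beta$ by $\beta_N$ changes each restricted free energy by $o(1)$. By Gaussian concentration, a set of configurations whose restricted free energy has upper limit less than $F$ has vanishing Gibbs weight. The same holds for sets of pairs, with $2F$ in place of $F$. As $p$ is the only maximizer of $\cP$, the set $\{|R_{1,1}-p|\le\varepsilon_N\}$ has weight tending to one if $\varepsilon_N\to0$ slowly enough.

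The free energy restricted to this set is convex in the inverse temperature. By integration by parts, its derivative at $\beta_N$ is $\frac\beta2(p^2-\e\la R_{1,2}^2\ra)+o(1)$. Its limit $\cP(p)$ is convex, lies below the smooth function $\cP_1(p,q,0)$ of the inverse temperature, and touches it at $\beta$. So the limit is differentiable at $\beta$, with derivative $\partial_\beta\cP_1(p,q,0)=\frac\beta2(p^2-q^2)$. It follows that
\begin{equation}\label{eq:R2}
\e\la R_{1,2}^2\ra\to q^2 .
\end{equation}
If $q=0$ we are done.

Let $q>0$ and $|t|\le q$. Let $(Y^1,Y^2)$ be a Gaussian pair whose coordinates have the law of $Y$ and covariance $\beta^2t$. Consider pairs of configurations with $R_{1,1},R_{2,2}$ within $\varepsilon$ of $p$ and $R_{1,2}$ within $\varepsilon$ of $t$. Interpolate between the interaction terms of the two replicas and the fields $\sum_i\sum_{l=1,2}(Y_i^l-h)\sigma_i^l$, where the $(Y^1_i,Y^2_i)$ are independent copies of $(Y^1,Y^2)$. The derivative of the free energy along the interpolation is $\frac{\beta^2}2(p-q)^2+O(\varepsilon)+o(1)$ minus an average of squares. We remove the constraints with the multipliers $\beta^2(p-q)/2$ for the self-overlaps and $\lambda\in[-1,1]$ for the overlap. Up to $O(\varepsilon)+o(1)$, the free energy of these pairs is then at most
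\[
-\frac{\beta^2}2(p^2-q^2)-\lambda t+\e\log\sum_{\sigma,\sigma'\in\{0,\pm1\}}(b/2)^{\sigma^2+\sigma'^2}\exp\big(\sigma Y^1+\sigma'Y^2+\lambda\sigma\sigma'\big).
\]
At $\lambda=0$ this equals $2F$, and its derivative in $\lambda$ is $\Gamma(t)-t$, where $\Gamma(t)=\e\,m_b(Y^1)m_b(Y^2)$. We have $\Gamma(q)=q$. For $|t|<q$, the Cauchy-Schwarz inequality gives $\Gamma'(t)=\beta^2\e\,v_b(Y^1)v_b(Y^2)<\alpha\le1$. Hence $\Gamma(t)>t$ on $[-q,q)$, and a small negative $\lambda$ makes the bound less than $2F$. So every limiting law of $R_{1,2}$ gives no mass to $[-q,q)$. By \eqref{eq:R2}, it is the point mass at $q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:TAP}]
Let $\la\cdot\ra_-$ be the Gibbs average for the first $N-1$ spins with the last spin removed. This system has inverse temperature $\beta\sqrt{1-1/N}$, so Lemma \ref{lem:conc} applies to it. Set
\[
T=\frac\beta{\sqrt N}\sum_{i<N}g_{iN}\sigma_i,\qquad y=h+\la T\ra_-,\qquad M(t)=\big\la e^{t(T-\la T\ra_-)}\big\ra_- .
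\]
Given the smaller system and two of its replicas, the two values of $T-\la T\ra_-$ form a centered Gaussian vector. Its covariance matrix is bounded, and by Lemma \ref{lem:conc} it converges in probability to $K$ times the identity. Computing the first two moments of $M(t)$ shows that $M(t)\to e^{Kt^2/2}$ in $L^2$ for each $t$. Since $M$ is convex, also $M'(t)/M(t)\to Kt$ in probability.

In the full system, the probability that $\sigma_N=\epsilon$ is proportional to $e^{D\epsilon^2+\epsilon y}M(\epsilon)$. Up to errors that tend to zero in probability, we thus have
\[
\la\sigma_N\ra\approx m_b(y),\qquad \la\sigma_N^2\ra\approx r_b(y),\qquad \la T\ra-\la T\ra_-=\Big\la\frac{M'(\sigma_N)}{M(\sigma_N)}\Big\ra\approx K\la\sigma_N\ra .
\]
The last relation says that $y\approx h+\beta\xi_N$. The theorem follows, since $m_b$ and $r_b$ are bounded and Lipschitz.
\end{proof}

\section{Proof of Proposition \ref{prop:apriori}}\label{sec:apriori}

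We keep the notation $\chi,\tau,K$ of Section \ref{sec:flow}, take $h\ge0$, and drop the subscript $b$. Of the results above, we use only Lemma \ref{lem:id}. The hypothesis $\RS(p,q)\ge0$ says that
\begin{equation}\label{eq:G}
\e\,\psi(Y)\ge\ell:=\frac{K(p+q)}4=\frac{K(2q+\chi)}4 .
\end{equation}

\begin{proof}[\bf Proof for $\tau\le11$]
We start from the inequality
\begin{equation}\label{eq:elem}
4t\le5(1-e^{-t})+t^2,\qquad t\ge0 .
\end{equation}
It is clear for $t\ge4$. For $0<t<4$, the bound $z\coth z\le1+z^2/3$ gives
\[
\frac{t(1-t/4)}{1-e^{-t}}\le\Big(1-\frac t4\Big)\Big(1+\frac t2+\frac{t^2}{12}\Big)=1+\frac{(6t-2t^2)+(6t-t^3)}{48}\le1+\frac{9/2+4\sqrt2}{48}<\frac54 .
\]
Next expand $\psi(Y)$ in the orthonormal Hermite polynomials of $X$, with coefficients $c_j$. Then $\sum_jjc_j^2=\tau\,\e\,m(Y)^2=\tau q$ and $c_2=\tau\chi/\sqrt2=Kq/\sqrt2$. Therefore
\[
\Var\psi(Y)=\sum_{j\ge1}c_j^2\le\tau q-\tfrac12K^2q^2 .
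\]
By \eqref{eq:G}, there is $\theta\in(0,1]$ with $\theta\,\e\,\psi(Y)=\ell$. Apply \eqref{eq:elem} to $t=\theta\psi(Y)$, and note that $1-e^{-\theta\psi}\le r$. Taking expectations gives $4\ell\le5p+\ell^2+\Var\psi(Y)$. Hence
\begin{equation}\label{eq:Poinc}
(2K-5)q+(K-5)\chi\le\tau q+\frac{K^2}{16}(\chi^2+4\chi q-4q^2).
\end{equation}
By Jensen's inequality, $K\chi=\beta^2\chi^2\le\alpha\le1$. Consequently $K^2q=K\chi\tau\le\tau$.

If $\tau=0$, then \eqref{eq:Poinc} gives $K-5\le K/16$, so $K\le16/3<45/8$. If $\tau>0$, divide \eqref{eq:Poinc} by $q$ and use $\chi/q=K/\tau$ and $K^2q\le\tau$. We get
\[
2K-5+\frac{(K-5)K}\tau\le\tau+\frac1{16}\Big(\frac{K^2}\tau+4K-4\tau\Big)_+ ,
\]
or equivalently
\begin{equation}\label{eq:min}
B(K,\tau):=\min\Big\{2K-5+\frac{(K-5)K}\tau,\ \frac{7K-20}3+\frac{(15K-80)K}{12\tau}\Big\}\le\tau .
\end{equation}
For $K\ge45/8$, the function $B$ is increasing in $K$ and decreasing in $\tau$. Direct evaluation gives
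\[
B(45/8,6)>6.7,\qquad B(7,10)=52/5>10,\qquad B(22/3,11)=101/9>11 .
\]
So \eqref{eq:min} forces $K<45/8$ if $\tau\le6$, $K<7$ if $\tau\le10$, and $K<22/3$ if $\tau\le11$.
\end{proof}

For the remaining range, let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\bar\Phi=1-\Phi$. We need the values
\[
\varphi(\sqrt2)=0.1467\ldots,\quad \varphi(\sqrt3)=0.0890\ldots,\quad \varphi(\sqrt5)=0.0327\ldots,\quad \bar\Phi(\sqrt2)=0.0786\ldots
\]

\begin{proof}[\bf Proof for $\tau>11$]
Suppose that $K\ge22/3$. By \eqref{eq:id}, $v''\ge v-6v^2$. The hypothesis $\alpha\le1$ says that $\tau\,\e\,v(Y)^2\le q$. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:IBP}
(K-6)q\le\tau\,\e\,v''(Y)=\e\,(X^2-1)v(Y).
\end{equation}
Let $\mu$ be the measure on $\R$ with density $\sqrt\tau\,v(h+\sqrt\tau z)$. Its total mass is $m(\infty)-m(-\infty)=2$, and
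\[
\e\,G(X)v(Y)=\frac1{\sqrt\tau}\int G\varphi\,d\mu .
\]
The maximum of $(z^2-1)\varphi(z)$ is $2\varphi(\sqrt3)$. So \eqref{eq:IBP} gives $(K-6)q\le4\varphi(\sqrt3)/\sqrt{11}<0.11$. Hence $q<0.0825$ and $\chi=Kq/\tau<(6q+0.11)/11<0.055$. In particular, $p<1/5$.

Write $x(y)=b\cosh y$, so that $r=x/(1+x)$. Since $p\ge r(0)$ and $p\ge r(h)/2$, we obtain
\[
b<1/4,\qquad x(h)<1 .
\]
Let $y_\pm=h\pm\sqrt{2\tau}$. We distinguish two cases.

\emph{Case 1: $x(y_+)\ge2$.} Then $m(y_+)\ge\sqrt{4-b^2}/3>0.66$. If $y_-\le0$, then $m(y_-)\le0$. Otherwise $m(y_-)\le x(y_-)\le x(h)/\cosh\sqrt{22}<0.02$. In both situations,
\[
\mu\big([-\sqrt2,\sqrt2]\big)=m(y_+)-m(y_-)>0.64 .
\]
The function $(z^2-3)\varphi(z)$ is at most $-\varphi(\sqrt2)$ on this interval, and at most $2\varphi(\sqrt5)$ everywhere. So
\[
\int(z^2-3)\varphi\,d\mu\le-0.64\cdot0.146+1.36\cdot0.066<0 .
\]
Thus $\e(X^2-1)v(Y)<2\chi$. Now \eqref{eq:IBP} gives $K-6<2\chi/q=2K/\tau<2K/11$. This means $K<22/3$, a contradiction.

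\emph{Case 2: $x(y_+)<2$.} We have $\e(X^2-1)\psi(Y)=\tau\chi=Kq$. So \eqref{eq:G} can be rewritten as
\begin{equation}\label{eq:G2}
Kp\le\e\,(5-X^2)\psi(Y)=\e\,(5-X^2)\Psi(X),
\end{equation}
where $\Psi(z)=\frac12\big[\psi(h+\sqrt\tau z)+\psi(h-\sqrt\tau z)\big]$ is even and convex. Let $\bar z$ be the projection of $z$ onto $[-\sqrt2,\sqrt2]$. The function $\Psi(z)-\Psi(\bar z)$ is a mixture, with nonnegative weights, of the functions $(|z|-t)_+$ with $t\ge\sqrt2$. For such $t$,
\[
\e\,(5-X^2)(|X|-t)_+=6\varphi(t)-8t\bar\Phi(t)<0 .
\]
Indeed, $t\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-z-z^2/2t^2}dz$ is increasing in $t$, and equals $0.757\ldots>3/4$ at $t=\sqrt2$. Moreover $\e(1-X^2)\Psi(\bar X)\le0$, because $\Psi(\bar X)$ is a nondecreasing function of $X^2$. With $\bar Y=h+\sqrt\tau\bar X$, inequality \eqref{eq:G2} thus gives
\[
Kp\le4\,\e\,\Psi(\bar X)=4\,\e\,\psi(\bar Y).
\]
The ratio $\psi/r=(1+1/x)\log(1+x)$ is increasing in $x$, and $x(\bar Y)\le x(y_+)<2$. Hence $\psi(\bar Y)\le\frac32(\log3)\,r(\bar Y)$.

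It remains to compare $\e\,r(\bar Y)$ with $p$. We have $r(\bar Y)\le r(Y)$ unless $X<-\sqrt2$ and $y_->0$. When $y_->0$, we also have $p\ge r(y_-)\Phi(\sqrt2)$. In either situation,
\[
\e\,r(\bar Y)\le p+p\,\frac{\bar\Phi(\sqrt2)}{\Phi(\sqrt2)}=\frac p{\Phi(\sqrt2)}.
\]
We conclude that $K\le6\log3/\Phi(\sqrt2)<7.2<22/3$. This contradiction completes the proof.
\end{proof}

\end{document}
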